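# Spectral Sparsification of Graph Neural Network Layers: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasa, Xiao, Glass, Romberg and Sun (2020) support their FastGAT algorithm with two bounds on the error that spectral sparsification causes in one network layer. The first concerns graph convolution (GCN) and the second graph attention (GAT). We treat both layers with one matrix identity and one use of the arithmetic–geometric mean inequality. For GCN this proves the stated theorem in full, lowers its constant from 4 to 3, and removes a smallness assumption from the original proof. The GAT theorem cannot be proved as printed, because it is false: on certain graphs with $N$ nodes, it fails for every subgraph with $o(N^{3/2})$ edges. Our argument proves it in the degree-weighted norm, with the original constant for all $\epsilon\le 15/17$. In the unweighted norm it holds with an extra factor, the square root of the degree ratio, and the order of this factor is optimal.

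## 1 Introduction

A graph neural network (GNN) updates each node by combining the features of its neighbors, so the cost of a layer grows with the number of edges. FastGAT (Srinivasa et al., 2020) lowers this cost by running the layer on a spectral sparsifier of the graph.

Let $H$ be the input features of a layer and $W$ its weight matrix. Let $\widehat H_f$ and $\widehat H_s$ be its outputs on the full graph and on a sparsifier of accuracy $\epsilon$. Theorems 1 and 2 of Srinivasa et al. assert that, for ReLU or ELU activations,

$$\|\widehat H_f-\widehat H_s\|_F\le 4\epsilon\,\|L_{\rm norm}\|\,\|HW\|_F\qquad\text{(GCN)},\tag{1}$$

$$\|\widehat H_f-\widehat H_s\|_F\le 6\epsilon\,\|L_{\rm norm}\|\,\|HW\|_F\qquad\text{(GAT)}.\tag{2}$$

Here $L_{\rm norm}$ is the symmetric normalized Laplacian and $\|\cdot\|$ is the spectral norm.

The difficulty is that a sparsifier changes the degrees, and both layers divide by degrees. The original proof of (1) handles this by a perturbation estimate for a product of matrices, assuming $3\epsilon^2+\epsilon^3<\epsilon$, which forces $\epsilon<0.31$. The argument for (2) adds a second splitting and a lemma on diagonal similarities. We observe that a change of degrees only rescales the entries of a nonnegative matrix, so its effect can be bounded one entry at a time.

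This paper makes three contributions.

- We give a short, self-contained proof of (1), with constant 3, for every $0<\epsilon<1$ (Theorem 1).
- We show that (2) is false, even if a sparsifier of nearly linear size may be chosen with full knowledge of the features (Theorem 3).
- We obtain a corrected form of (2) from the same short proof (Theorem 2), and show that its additional factors are necessary (Section 5).

## 2 Related work

**Spectral sparsification** was introduced by Spielman and Teng (2011). Spielman and Srivastava (2011) construct sparsifiers by sampling edges according to effective resistance. Our upper bounds use only the definition of a sparsifier. Our counterexample counts the error due to missing entries, as do lower bounds for matrix sparsification such as that of Braverman et al. (2020).

**Sparsification in graph learning** has been analyzed in several other settings. Qiu et al. (2019) bound the error of a sparsified embedding matrix that is normalized by the original degrees. Liu et al. (2023) replace effective resistances by degree-based scores. Krishnagopal (2026) proves multilayer stability for polynomial filters, assuming a spectral approximation of the operator inside the filter, and does not cover attention. That assumption need not survive renormalization, which moves the kernel of the normalized Laplacian. Sun et al. (2026) treat one step of the unnormalized Laplacian. We know of no earlier counterexample to (2).

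**Perturbation of normalized Laplacians** supplies the closest earlier technique. Oliveira (2009) and Chung and Radcliffe (2011) compare two graphs through an intermediate matrix, with the edges of one and the degrees of the other. Srinivasa et al. use this device too, and we keep it. Our simplification is in the next step, where the test of Schur (1911) replaces the estimates of matrix products. The degree-weighted norm is the standard one for reversible Markov chains (Levin and Peres, 2017, Chapter 12).

## 3 Layers on sparsified graphs

### 3.1 The GCN and GAT layers

A *weighted graph* is a symmetric $N\times N$ matrix $A$ with nonnegative entries and positive row sums $d_i$. Its diagonal entries are self-loops. Put

$$D=\operatorname{diag}(d_i),\qquad L=D-A,\qquad S=D^{-1/2}AD^{-1/2},\qquad P=D^{-1}A,$$

and let $\lambda=\|D^{-1/2}LD^{-1/2}\|$. Recall that $x^\top Lx=\sum_{i<j}A_{ij}(x_i-x_j)^2$.

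We write $X=HW$. The activation $\sigma$ is any 1-Lipschitz function, applied entrywise. ReLU and the standard ELU are examples.

**A GCN layer** (Kipf and Welling, 2017) computes $\sigma(SX)$, where $A$ is the input adjacency matrix plus $I$. Adding $I$ leaves $L$ unchanged and increases $D$. Since $\lambda=\max_{x\ne0}x^\top Lx/x^\top Dx$, the normalized Laplacian of the input graph satisfies $\lambda\le\|L_{\rm norm}\|$.

**A GAT layer** (Veličković et al., 2018) computes $\sigma(PX)$, where $A$ is the matrix of attention scores. With $X_i$ the feature vector in row $i$ of $X$, these are

$$A_{ij}=\exp\big(\mathrm{LeakyReLU}(a^\top[X_i\,\Vert\,X_j])\big)$$

if $j$ is in the neighborhood of $i$, and $A_{ij}=0$ otherwise. We follow the conventions of Appendix A of Srinivasa et al. The two halves of $a$ are equal, so $A$ is symmetric. The graph being sparsified is this layer-dependent $A$, and $L_{\rm norm}$ is its normalized Laplacian, so $\lambda=\|L_{\rm norm}\|$.

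### 3.2 Spectral sparsifiers

**Definition 1.** Let $0<\epsilon<1$. A symmetric nonnegative matrix $A_s$ is an *$\epsilon$-sparsifier* of $A$ if it has the same diagonal as $A$ and its Laplacian satisfies

$$(1-\epsilon)L\preceq L_s\preceq(1+\epsilon)L.\tag{3}$$

A subscript $s$ marks quantities computed from $A_s$. Thus $\widehat H_s=\sigma(S_sX)$ for GCN and $\widehat H_s=\sigma(P_sX)$ for GAT.

Self-loops do not enter $L$ and are carried over unchanged. For GCN this is automatic, since $I$ is added to both graphs. The diagonal entries of (3) then give

$$d_{s,i}-d_i=(L_s-L)_{ii},\qquad |d_{s,i}-d_i|\le\epsilon L_{ii}\le\epsilon d_i.\tag{4}$$

In particular, the new degrees are positive.

For connected graphs with $N$ large and $\epsilon>N^{-1/2}$, effective-resistance sampling achieves (3) with probability at least $1/2$ using $O(N\log N/\epsilon^2)$ draws (Spielman and Srivastava, 2011, Theorem 1). Srinivasa et al. display only the resulting eigenvalue inequalities, but their proof uses (3) itself. Eigenvalues alone could not suffice, since relabeling the nodes preserves them and can change the output.

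## 4 Theoretical analysis

The question for both models is: *how far can the output of a layer move under (3), once the degrees have been recomputed?* We answer it first for convolution and then for attention. The proofs are in Appendix A.

**Theorem 1 (GCN).** *For every $0<\epsilon<1$ and every $\epsilon$-sparsifier, the outputs of a GCN layer satisfy*

$$\|\widehat H_f-\widehat H_s\|_F\le3\epsilon\lambda\|HW\|_F\le3\epsilon\,\|L_{\rm norm}\|\,\|HW\|_F .$$

This implies (1). It also covers the values $\epsilon=0.5$ and $\epsilon=0.9$ of the FastGAT experiments, which lie outside the range of the original proof.

For attention, set

$$\rho=\sqrt{\frac{1+\epsilon}{1-\epsilon}},\qquad \kappa=\frac{\max_i d_i}{\min_i d_i}.$$

**Theorem 2 (GAT, corrected).** *For every $0<\epsilon<1$ and every $\epsilon$-sparsifier, the outputs of a GAT layer satisfy*

$$\|D^{1/2}(\widehat H_f-\widehat H_s)\|_F\le(2+\rho)\,\epsilon\lambda\,\|D^{1/2}HW\|_F,\tag{5}$$

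$$\|\widehat H_f-\widehat H_s\|_F\le(2+\rho)\sqrt\kappa\;\epsilon\lambda\,\|HW\|_F.\tag{6}$$

If $\epsilon\le15/17$, then $2+\rho\le6$. In that range, (5) gives (2) on every graph, with each node weighted by its degree on both sides. If $\epsilon\le1/3$ and $\kappa\le3$, then (6) gives (2) exactly as printed, since $(2+\sqrt2)\sqrt3<6$.

The next result shows that some change to (2) is unavoidable.

**Theorem 3 (the printed GAT bound is false).** *Let $m\ge1$ and $n=576(m+1)^2$. Consider the complete bipartite graph $K_{m,n}$, with or without self-loops, and let $\sigma$ be ReLU or ELU. There is a GAT layer on this graph, with symmetric attention, for which deleting any quarter or more of the $mn$ edges gives*

$$\|\widehat H_f-\widehat H_s\|_F\ge12\|HW\|_F>6\epsilon\,\|L_{\rm norm}\|\,\|HW\|_F\qquad\text{for all }0<\epsilon<1.$$

*This holds whatever coefficients are placed on the remaining edges and self-loops.*

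**Consequence for the sampler.** These graphs have $M=mn=\Theta(N^{3/2})$ edges. For fixed $\epsilon$ and large $m$, every outcome of $O(N\log N/\epsilon^2)$ draws therefore violates (2). The pseudocode of Srinivasa et al., unlike their experiments, takes the maximum of this number of draws and $M$. That does not help. The draws are uniform by symmetry, and the fraction of edges missed by $M$ uniform draws tends in probability to $1/e>1/4$.

**The gap in the original argument.** The first inequality in the original proof of (2) bounds norms of the form $\|D^{-1/2}ZD^{1/2}\|$ by $\|Z\|$. Such a similarity preserves eigenvalues, but it can multiply the spectral norm by $\sqrt\kappa$.

## 5 Examples

Two exact computations test the factors in Theorem 2. Both use ReLU or ELU, no self-loops, and $a=0$, so that $A$ is the ordinary adjacency matrix. Both have a single feature, $X=e_1$, the indicator of node 1.

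### Q1. Is the factor $\sqrt\kappa$ needed?

Yes, for every $\epsilon$. Take $K_{2,n}$ with $n\ge2$, where nodes 1 and 2 form one side. Then $\lambda=2$ and $\kappa=n/2$.

Give weight $1+\epsilon$ to the edges at node 1 and weight $1-\epsilon$ to those at node 2. Condition (3) holds edge by edge. At each of the other $n$ nodes the output moves from $1/2$ to $(1+\epsilon)/2$, and at nodes 1 and 2 it stays zero. Hence

$$\|\widehat H_f-\widehat H_s\|_F=\frac{\epsilon\sqrt n}{2}=\sqrt{\kappa/8}\;\epsilon\lambda\,\|X\|_F .$$

So the order of (6) in $\kappa$ is optimal. This example also violates (2) as soon as $n>576$.

### Q2. Is the factor $\rho$ needed?

Yes, even when $\kappa=1$, where (5) and (6) coincide. Take the complete graph $K_N$ with $N\ge3$. Let $A_s$ be the star centered at node 1, with edge weight $w=2N/(N+1)$.

On vectors whose entries sum to zero, $L$ acts as $NI$, while $L_s$ has eigenvalues $w$ and $wN$. Thus (3) holds with $\epsilon=(N-1)/(N+1)$. This gives $\rho=\sqrt N$ and $\epsilon\lambda=N/(N+1)$.

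At each node other than 1 the output moves from $1/(N-1)$ to $1$. The error is therefore $(N-2)/\sqrt{N-1}$, while (6) gives the bound $(2+\sqrt N)N/(N+1)$. The ratio of the two tends to 1 as $N\to\infty$.

## 6 Conclusion

An entrywise comparison is enough to control the change of degrees under spectral sparsification. It proves the GCN bound of Srinivasa et al. with a better constant and no smallness assumption. It also gives a valid replacement for their GAT bound, which fails on graphs with very unequal degrees. Like the original analysis, Theorem 2 concerns sparsifiers of the attention-weighted graph. Our counterexamples are worst-case statements and do not contradict the accuracy reported for FastGAT.

## A Proofs

### A.1 Sparsification and the GCN layer

We use one case of Schur's test:

$$|Z_{ij}|\le c\,(S_s)_{ij}\ \text{ for all }i,j\quad\Longrightarrow\quad\|Z\|\le c.\tag{7}$$

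Indeed, for unit vectors $x$ and $y$, the arithmetic–geometric mean inequality gives

$$|x^\top Zy|\le c\sum_{i,j}(A_s)_{ij}\frac{|x_i|\,|y_j|}{\sqrt{d_{s,i}d_{s,j}}}\le\frac c2\sum_{i,j}(A_s)_{ij}\Big(\frac{x_i^2}{d_{s,i}}+\frac{y_j^2}{d_{s,j}}\Big)=c.$$

**Proof of Theorem 1.** Put

$$E=D^{-1/2}(L_s-L)D^{-1/2},\qquad B=D^{-1/2}A_sD^{-1/2},\qquad t_i=\sqrt{d_{s,i}/d_i}.$$

By (3), $\|E\|\le\epsilon\lambda$. By (4), $E_{ii}=t_i^2-1$. Since $A_s-A=(D_s-D)-(L_s-L)$, we have $B-S=\operatorname{diag}(E)-E$, where $\operatorname{diag}(E)$ is the diagonal part of $E$. No entry of a matrix exceeds its norm in absolute value, so

$$|t_i^2-1|\le\epsilon\lambda,\qquad\|B-S\|\le2\epsilon\lambda.\tag{8}$$

Next,

$$(S_s-B)_{ij}=(1-t_it_j)\,(S_s)_{ij}.$$

The number $t_it_j$ lies between $t_i^2$ and $t_j^2$, so $|1-t_it_j|\le\epsilon\lambda$. By (7), $\|S_s-B\|\le\epsilon\lambda$, and hence $\|S_s-S\|\le3\epsilon\lambda$. As $\sigma$ is 1-Lipschitz,

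$$\|\widehat H_f-\widehat H_s\|_F\le\|(S-S_s)X\|_F\le3\epsilon\lambda\|X\|_F.\qquad\blacksquare$$

### A.2 Sparsification and the GAT layer

**Proof of Theorem 2.** Keep the notation above. The derivation of (8) applies to any weighted graph. The matrix $Q=D^{1/2}P_sD^{-1/2}$ has entries $(t_j/t_i)(S_s)_{ij}$, so

$$(Q-B)_{ij}=\frac{t_j}{t_i}\,(1-t_i^2)\,(S_s)_{ij}.$$

By (4), $t_j/t_i\le\rho$. Thus (7) and (8) give $\|Q-B\|\le\rho\epsilon\lambda$ and $\|Q-S\|\le(2+\rho)\epsilon\lambda$. Since $D^{1/2}PD^{-1/2}=S$ and $\sigma$ is 1-Lipschitz in each entry,

$$\|D^{1/2}(\widehat H_f-\widehat H_s)\|_F\le\|D^{1/2}(P-P_s)X\|_F=\|(S-Q)D^{1/2}X\|_F\le(2+\rho)\epsilon\lambda\|D^{1/2}X\|_F .$$

This is (5). Bounding the degrees below on the left and above on the right gives (6). $\blacksquare$

**Remark.** One might read $L_{\rm norm}$ in (2) as belonging to the loopless input graph instead of the attention graph. Its diagonal entries are then 1, so $\|L_{\rm norm}\|\ge1$. Also $\lambda=\|I-S\|\le2$, by (7) with $A_s=A$. Using $\|E\|\le2\epsilon$ and the bound $|t_i^2-1|\le\epsilon$ from (4), the same proof gives $\|Q-S\|\le(3+\rho)\epsilon$. Theorem 2 therefore also holds with $(3+\rho)\|L_{\rm norm}\|$ in place of $(2+\rho)\lambda$. Theorem 3 holds under both readings.

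### A.3 Failure of the printed GAT bound

**Proof of Theorem 3.** Number the nodes of the smaller side $1,\dots,m$. Give node $j\le m$ the feature vector $e_j\in\mathbb R^m$, and give every other node the zero vector. Take $W=I$ and $a=0$. Then attention is uniform on each neighborhood, and $\|HW\|_F^2=m$.

Both activations fix nonnegative numbers. A node $i$ on the larger side has at most $m+1$ neighbors, counting a possible self-loop. Hence $(\widehat H_f)_{ij}\ge1/(m+1)$ for every $j\le m$.

If the edge $\{i,j\}$ is deleted, then $(\widehat H_s)_{ij}=\sigma(0)=0$, because only node $j$ has a nonzero $j$th feature. Summing over the deleted edges gives

$$\|\widehat H_f-\widehat H_s\|_F^2\ge\frac{mn}{4(m+1)^2}=144\,m=144\,\|HW\|_F^2 .$$

Finally, every normalized Laplacian has norm at most 2, as in the remark above. Hence $6\epsilon\|L_{\rm norm}\|<12$. $\blacksquare$
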